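\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\ER}{Erd\H{o}s-R\'enyi}

\begin{document}

\title{Counting dense graphs by their largest eigenvalue, and\\ breaking of ensemble equivalence under a spectral constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
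\noindent
We determine, up to a factor $1+o(1)$, the number of labelled graphs on $n$ vertices whose largest adjacency eigenvalue lies in $(\lambda,\lambda+\eps]$. Here $p=\lambda/(n-1)$ is bounded away from $0$ and $1$, and $\ee^{-cn}\le\eps\le n^{-2}$. In the same range of $\lambda$ we obtain large deviation probabilities, again up to a factor $1+o(1)$, for the largest eigenvalue of the dense \ER\ random graph. These cover the lower tail, and also the upper tail under an explicit condition that holds when the retention probability is at least $\frac12$. We then take the largest eigenvalue itself as a constraint. If it is prescribed with resolution $\eps$ in the above range, then the relative entropy of the microcanonical and the canonical ensemble is $\log(1/\eps)+\frac12\log(4\pi p(1-p))+o(1)$. If it is prescribed exactly, then the relative entropy is at least $cn$. Thus this single global constraint breaks ensemble equivalence on scale $n$, although the expected largest eigenvalues agree. This decides, in the dense regime, a case left open by Dionigi, Garlaschelli, den Hollander and Mandjes.

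\medskip\noindent
\emph{Key words.} Constrained random graphs; ensemble equivalence; relative entropy; largest eigenvalue; asymptotic enumeration; sharp large deviations.\\
\emph{MSC2020:} 05C30, 05C80, 60B20, 60F10.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Let $A$ be the adjacency matrix of a graph on $[n]$, and $\lambda_1$ its largest eigenvalue. For the \ER\ random graph $G(n,p_0)$ with $p_0$ fixed, $\lambda_1$ is asymptotically normal, with mean $(n-1)p_0+1-p_0$ and variance $2p_0(1-p_0)$ \cite{FK}; see \cite{EKYY} for sparser graphs. Deviations of order $n$ were studied by Lubetzky and Zhao \cite{LZ}, who identify the logarithm of their probability up to $o(n^2)$ in the replica symmetric region. Leading-order results for $p_0\to0$ are in \cite{CD,BG}. Much more is known for the degree sequence: McKay and Wormald \cite{MW} count dense graphs with given nearly equal degrees up to a factor $1+o(1)$. We prove a formula of this precision for $\lambda_1$.

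\paragraph{Breaking of ensemble equivalence (BEE).}
A constraint on a random graph can be imposed on every realisation, which gives the \emph{microcanonical ensemble}, or on the expectation only, which gives the \emph{canonical ensemble}. Let $S_n$ be their relative entropy. As in \cite{DGHM}, we speak of BEE when $S_n/n$ does not tend to zero. Three causes of BEE have been found for random graphs: an extensive number of constraints \cite{SMHG}, frustration between constraints \cite{HMRS}, and phase coexistence \cite{HM}. The last two papers work on scale $n^2$.

\paragraph{Spectral constraints.}
Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} proposed to detect BEE through
\[
\Delta_\infty=\lim_{n\to\infty}\big(\E_{\rm can}[\lambda_1]-\E_{\rm mic}[\lambda_1]\big).
\]
Their working hypothesis says that BEE is equivalent to $\Delta_\infty\neq0$, except that certain exceptional constraints may give BEE with $\Delta_\infty=0$. They ask which constraints these are. Further support for the hypothesis was given in \cite{HM,DGHH}. In \cite[Remark 1.4]{DGHM} they single out the constraint on $\lambda_1$ itself. It has $\Delta_\infty=0$ by definition, and they leave open whether it produces BEE. Deciding this requires a count of the graphs with a given largest eigenvalue that is far more accurate than a large deviation principle.

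Write $\Pro_{p_0}$ for the law of $G(n,p_0)$. For $p,p_0\in(0,1)$ put
\[
N=\tbinom n2,\qquad \lambda=(n-1)p,\qquad q=1-p,\qquad \beta=\log\frac{p(1-p_0)}{q\,p_0},\qquad \kappa=\frac{p-q}{\log(p/q)},
\]
with $\kappa=\frac12$ when $p=\frac12$. Let $\KL=p\log\frac p{p_0}+q\log\frac q{1-p_0}$ and $\mathcal H(p)=-p\log p-q\log q$. Fix a small $\delta>0$. We work in the regime
\begin{equation}\label{regime}
p,p_0\in[\delta,1-\delta],\qquad \beta\kappa\le p-\delta .
\end{equation}
The second condition follows from the first if $p\le p_0$ or if $p_0\ge\frac12$. Since $2pq\le\kappa\le\frac12$, it implies $1-2q\beta\ge\delta$. Define
\begin{equation}\label{Xi}
s=\frac1{1-q\beta},\qquad
\Xi_n=\frac{s^{(n-1)/2}}{\sqrt{4\pi pq}}\,
\exp\left(\frac{1-s^2}{2}-\frac q{4p}+\frac{(q-p)^2(s-1)^3}{12pq}\right).
\end{equation}

\begin{theorem}\label{T1}
There is a $c=c(\delta)>0$ such that the following hold as $n\to\infty$, uniformly subject to \eqref{regime}.\\
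{\rm(1)} Uniformly in $\ee^{-cn}\le\eps\le n^{-2}$,
\begin{equation}\label{main}
\Pro_{p_0}(\lambda<\lambda_1\le\lambda+\eps)=(1+o(1))\,\eps\,\Xi_n\,\ee^{-N\KL}.
\end{equation}
In particular, for all $p\in[\delta,1-\delta]$, and with $\beta=\log(p/q)$ in \eqref{Xi},
\begin{equation}\label{count}
\#\{\text{graphs on $[n]$ with }\lambda<\lambda_1\le\lambda+\eps\}=(1+o(1))\,\eps\,\Xi_n\,\ee^{N\mathcal H(p)}.
\end{equation}
{\rm(2)} If $p\ge p_0+\delta$, then $\Pro_{p_0}(\lambda_1>\lambda)=(1+o(1))\frac{2}{n|\beta|}\,\Xi_n\ee^{-N\KL}$. If $p\le p_0-\delta$, then the same formula holds for $\Pro_{p_0}(\lambda_1\le\lambda)$.
\end{theorem}

This allows us to compute the relative entropy for the spectral constraint.

\begin{theorem}\label{T2}
There is a $c=c(\delta)>0$ such that the following hold as $n\to\infty$, uniformly in $p=\lambda/(n-1)\in[\delta,1-\delta]$.\\
{\rm(1)} Let the constraint be $\eps\lceil\lambda_1/\eps\rceil=\lambda$, with $\ee^{-cn}\le\eps\le n^{-2}$ and $\lambda\in\eps\mathbb Z$. Then the constraint is graphical, and uniformly in $\eps$,
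\[
S_n=\log(1/\eps)+\tfrac12\log(4\pi pq)+o(1).
\]
{\rm(2)} Let the constraint be $\lambda_1=\lambda$, with $\lambda$ graphical. Then $S_n\ge cn$, so BEE occurs. If moreover $\lambda$ is an integer and $n\lambda$ is even, then $S_n\le\frac12n\log n+O(n)$.\\
In both cases $\Delta_\infty=0$.
\end{theorem}

\begin{remark}\rm
The spectral constraint is therefore exceptional for the working hypothesis. None of the three causes listed above is present. There is one constraint, and the proof shows that $\lambda_1$ has Gaussian fluctuations of order one in the canonical ensemble. BEE arises because $\lambda_1$ takes exponentially many values within that range.
\end{remark}

\begin{remark}\rm
Regular graphs make \eqref{count} false for some windows of length $(Cn)^{-n/2}$; see Section~\ref{S5}. So the smallest window in Theorem~\ref{T1} is optimal up to a factor of order $\log n$ in the exponent. We do not determine the order of $S_n$ for the exact constraint. For integer $\lambda$ with $n\lambda$ even we expect the upper bound in Theorem~\ref{T2}(2) to be the truth. Some restriction is needed in the upper tail because of replica symmetry breaking \cite{LZ}, but we do not claim that \eqref{regime} is sharp.
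\end{remark}

\paragraph{Outline.}
Section~\ref{S2} defines the ensembles. Section~\ref{S3} replaces $\lambda_1$ by a resolvent statistic, and shows that very rare events can be discarded in the large deviation regime. Section~\ref{S4} proves Theorem~\ref{T1}(1) by Fourier inversion, and Section~\ref{S5} deduces the other statements.

Several tools are borrowed. The Gaussian representation of the resolvent is classical \cite{EJ}. Section~\ref{S42} follows the strategy by which Campos, Jenssen, Michelen and Sahasrabudhe \cite{CJMS} bounded the singularity probability of symmetric matrices, which builds on Tikhomirov's inversion of randomness \cite{Tik}. We need a different statement and prove it in full. The Taylor expansion in Section~\ref{S43} is a device of Berkowitz \cite{Ber}, and decoupling of quadratic forms was used in this setting by Costello, Tao and Vu \cite{CTV}.

\section{Gibbs ensembles for a scalar constraint}\label{S2}

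Let $\mathcal C$ be a real function on the simple graphs on $[n]$. A value $\lambda$ is \emph{graphical} if $\Gamma=\{G\colon\mathcal C(G)=\lambda\}$ is non-empty. The microcanonical ensemble $\Pro_{\rm mic}$ is uniform on $\Gamma$. The canonical ensemble is
\[
\Pro_{\rm can}(G)=\frac{\ee^{\theta^\star\mathcal C(G)}}{Z(\theta^\star)},\qquad Z(\vartheta)=\sum_G\ee^{\vartheta\mathcal C(G)},
\]
where $\theta^\star$ solves $(\log Z)'(\theta^\star)=\lambda$. By strict convexity the solution exists and is unique when $\min\mathcal C<\lambda<\max\mathcal C$. As $\Pro_{\rm can}$ is constant on $\Gamma$, the relative entropy of $\Pro_{\rm mic}$ with respect to $\Pro_{\rm can}$ is
\begin{equation}\label{Sn}
S_n=-\log\Pro_{\rm can}(\Gamma).
\end{equation}

\section{Transfer method}\label{S3}

\paragraph{Conventions.}
From now on $\Pro$ and $\E$ refer to $G(n,p)$, and $n$ is large. We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, $\tn{x}$ for the Euclidean distance from $x$ to the integer lattice, and $\one$ for the all-ones vector. The constants $c,C$ may change from line to line. They depend only on $\delta$ and on constants already fixed.

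We use the Kearns--Saul inequality \cite{KS,BK}: if $w+p$ is Bernoulli($p$), then
\begin{equation}\label{KS}
\chi(x):=\E\,\ee^{xw}\le\ee^{\kappa x^2/4},\qquad x\in\R .
\end{equation}
We also use a smoothing inequality. Let $m$ be a finite measure on $\R$, let $\hat m(\tau)=\int\ee^{\ii\tau y}m(dy)$, and let $\mathcal I$ be a bounded interval. Then
\begin{equation}\label{sel}
\left|m(\mathcal I)-\frac1{2\pi}\int_{\mathcal I}\int_{-T}^T\hat m(\tau)\ee^{-\ii\tau y}\,d\tau\,dy\right|\le\frac1T\int_{-T}^T|\hat m(\tau)|\,d\tau .
\end{equation}
Indeed, the indicator of $\mathcal I$ has a majorant and a minorant with spectrum in $[-T,T]$ and $L^1$-error $2\pi/T$ \cite{Va}.

\paragraph{Change of measure.}
Put
\[
W=A-p(\one\one^T-I),\qquad U=\tfrac12\one^TW\one,\qquad \theta=\tfrac12\beta n,\qquad X=\lambda_1-\tfrac1n\one^TA\one\ge0 .
\]
Then
\begin{equation}\label{mu}
\mu(G):=\ee^{N\KL}\,\Pro_{p_0}(G)=\ee^{-\beta U}\Pro(G)=\ee^{\theta X-\theta(\lambda_1-\lambda)}\,\Pro(G).
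\end{equation}
We must show that $\mu(\lambda<\lambda_1\le\lambda+\eps)\sim\eps\,\Xi_n$.

\begin{lemma}\label{L31}
There is a $C_0=C_0(\delta)$ such that, for every event $\mathcal B$, both $\E[\ee^{\theta X};\mathcal B]$ and $\mu(\mathcal B\cap\{|\lambda_1-\lambda|\le1\})$ are at most $C_0^n\,\Pro(\mathcal B)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\theta'=\max(2\theta,np)$. By \eqref{mu}, the Cauchy--Schwarz inequality and $X\ge0$, it suffices to show that $\E\,\ee^{\theta'X}\le C^n$. Note that $\kappa\theta'\le np-\delta n/2$.

For a unit vector $u$ let $\rho=1-\langle u,\one\rangle^2/n$ and $M=uu^T-\one\one^T/n$. Then $\tr M^2=2\rho$ and $\tr AM=\tr WM-np\rho$. So \eqref{KS} gives
\[
\E\,\ee^{\theta'\tr AM}\le\ee^{-\theta'\rho(np-\kappa\theta')}\le\ee^{-cn^2\rho}.
\]
If $u$ is within distance $n^{-1/2}$ of a top unit eigenvector, then $\tr AM\ge X-2$. Let $\sigma$ be the uniform measure on the sphere and $\sigma_0$ the measure of a cap of radius $n^{-1/2}$. Integrating over $u$ gives $\E\,\ee^{\theta'X}\le\ee^{2\theta'}\sigma_0^{-1}\int\ee^{-cn^2\rho}d\sigma$. This is at most $C^n$, because $\sigma(\rho\le j/n)\le(C\sqrt j)^n\sigma_0$ for $j\ge1$.
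\end{proof}

\paragraph{A resolvent statistic.}
Let $K_0\ge1$ be a constant, chosen below. Put $\Omega_0=\{\|W\|\le K_0\sqrt n\}$ and $\Omega=\{\|W\|\le2K_0\sqrt n\}$. On $\Omega$ define
\[
\ell=np,\qquad R=(I-W/\ell)^{-1},\qquad Y=\tfrac12\one^TWR\one=\tfrac\ell2(\one^TR\one-n).
\]
The number $\lambda_1+p$ is the top eigenvalue of $W+p\one\one^T$, and is within $\|W\|$ of $\ell=\lambda+p$. It is therefore a zero of $z\mapsto\ell-z+p\sum_{k\ge1}z^{-k}\one^TW^k\one$. This function equals $2Y/n$ at $z=\ell$, and its derivative is $-1+O(n^{-1/2})$ on the relevant interval. Also $\tr W=0$ and $\tr W^2=n(n-1)pq+2(q-p)U$. Hence, on $\Omega$,
\begin{equation}\label{sec}
\lambda_1-\lambda=\frac{2Y}n\big(1+O(n^{-1/2})\big),\qquad \tfrac12\log\det R=\frac q{4p}+O(n^{-1/2}).
\end{equation}
We study the measure $\tilde\mu$ and the Fourier transform $\phi$ given by
\[
\tilde\mu(G)=1_\Omega\,\ee^{\beta Y}(\det R)^{1/2}\mu(G),\qquad \phi(\tau)=\sum_G\ee^{\ii\tau Y}\tilde\mu(G).
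\]
Let $g$ be a standard Gaussian vector in $\R^n$, and let $b^2=\beta+\ii\tau$. Since $WR=W+WRW/\ell$, a Gaussian integration gives, on $\Omega$,
\begin{equation}\label{HS}
\ee^{(\beta+\ii\tau)Y-\beta U}(\det R)^{1/2}=\E_g\exp\Big(\sum_{i<j}w_{ij}z_{ij}\Big),\qquad
z_{ij}=\ii\tau+\frac{b(g_i+g_j)}{\sqrt\ell}+\frac{g_ig_j}\ell .
\end{equation}
The exponent on the right is linear in the edges.

\begin{lemma}\label{L32}
There is a $C_0=C_0(\delta)$ with the following property. For all $K_0,K$, every sufficiently large constant $K_1$, every event $\mathcal B$ and $|\tau|\le n^{-0.01}$,
\begin{gather*}
\tilde\mu(\mathcal B)\le C_0^n\Pro(\mathcal B)^{\delta/2}+\ee^{-Kn},\\
\Big|\phi(\tau)-\E_g\Big[\prod_{i<j}\chi(z_{ij});\,|g|\le K_1\sqrt n\Big]\Big|\le C_0^n\Pro(\Omega^c)^{\delta/2}+\ee^{-Kn}.
\end{gather*}
\end{lemma}

\begin{proof}
On $\Omega$ the real part of the exponent in \eqref{HS} is at most $CK_0\sqrt n|g|+o(1)|g|^2$. So restricting to the ball $|g|\le K_1\sqrt n$ costs at most $\ee^{-Kn}$. We have $(\re b)^2\le\beta_++|\tau|$, so in the ball $\sum_{i<j}(\re z_{ij})^2\le2\beta_+|g|^2/p+o(n)$. H\"older's inequality with exponent $1+\delta$, together with \eqref{KS} and \eqref{regime}, gives
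\[
\E\big[\ee^{\sum w_{ij}\re z_{ij}};\mathcal B\big]\le\Pro(\mathcal B)^{\delta/2}\exp\big(\tfrac12(1-\delta^2)|g|^2+o(n)\big).
\]
The last factor has Gaussian mean at most $C_0^n$. Taking $\tau=0$ proves the first claim. Taking $\mathcal B=\Omega^c$ removes the indicator of $\Omega$ and proves the second.
\end{proof}

\paragraph{Transfer principle.}
We fix the constants in the following order. Choose $K$ such that $\ee^{-Kn}\le\ee^{-2n}\Xi_n$. Choose $K'$ such that $C_0\ee^{-K'\delta/2}\le\ee^{-K}$, and call an event \emph{rare} if its $\Pro$-probability is at most $\ee^{-K'n}$. Choose $K_0$ such that $\Omega_0^c$ is rare, which is possible by Hoeffding's inequality and a net of the sphere. Finally choose $K_1$, with $K_1^2\ge2s$. By the two lemmas, a rare event has measure $O(\ee^{-Kn})$ under $\tilde\mu$, and also under $\mu$ restricted to $\{|\lambda_1-\lambda|\le1\}$.

\section{Proof of Theorem~\ref{T1}(1): windows for the largest eigenvalue}\label{S4}

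Section~\ref{S41} treats the low frequencies, which produce $\Xi_n$. Section~\ref{S42} shows that the entries of resolvent vectors have no arithmetic structure. This is used in Section~\ref{S43} to reach windows of length $n^{-2.4}$, and in Section~\ref{S44} to reach exponentially small windows.

\subsection{Low frequencies}\label{S41}

\begin{proposition}\label{P41}
For $|t|\le n^{0.99}$ we have $|\phi(t/n)|\le C\,\Xi_n\ee^{-ct^2}+O(\ee^{-Kn})$. Moreover, uniformly for bounded $y$,
\begin{equation}\label{inv}
\frac1{2\pi}\int_{|t|\le n^{0.99}}\phi(t/n)\,\ee^{-\ii ty/n}\,dt=(2+o(1))\,\ee^{q/4p}\,\Xi_n .
\end{equation}
\end{proposition}

\begin{proof}
Write $\tau=t/n$. By Lemma~\ref{L32} we may replace $\phi$ by the Gaussian integral over the ball $|g|\le K_1\sqrt n$. For bounded $z'$ and small $\tau$ we have $|\chi(\ii\tau+z')|\le\exp(-c\tau^2+C|z'|^2)$. This follows from Taylor's formula when $z'$ is small, and is trivial otherwise. So the integrand is at most $\ee^{-ct^2+Cn}$, which settles the range $|t|\ge\sqrt n\log n$. Assume now that $|t|\le\sqrt n\log n$.

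\medskip\noindent\emph{Step 1: Large coordinates.}
Let $\mathcal L=\{i\colon|g_i|>n^{0.01}\}$. By \eqref{KS} and $\kappa\beta_+\le p$, the product of the $|\chi(z_{ij})|$ over the pairs that meet $\mathcal L$ is at most
\[
\prod_{i\in\mathcal L}\exp\Big(\frac\kappa4\big(|\re b|\,|g_i|/\sqrt p+C\big)^2\Big)\le\prod_{i\in\mathcal L}\ee^{0.3g_i^2}.
\]
If the coordinates in $\mathcal L$ are replaced by arbitrary numbers in $[-1,1]$, then the vector stays in the ball, and the same product becomes at least $\ee^{-C|\mathcal L|\log^2n}$. Let $\mathcal D$ be the part of the ball where $\mathcal L=\emptyset$. The integral of the modulus outside $\mathcal D$ is thus at most the integral of the modulus over $\mathcal D$ times
\[
\sum_{k\ge1}\Big(n\,\ee^{C\log^2n}\int_{|x|>n^{0.01}}\ee^{-x^2/5}dx\Big)^k=o(1).
\]

\noindent\emph{Step 2: Expansion.}
Put $a=b/\sqrt p$. Let $m_k=n^{-1/2}\sum_ig_i^k$ for $k=1,3$, and $m_k=n^{-1}\sum_ig_i^k$ for $k=2,4$. On $\mathcal D$ we have $m_2\le C$, $|m_3|\le Cn^{0.51}$ and $|z_{ij}|\le Cn^{-0.49}$. Expanding the powers gives, with errors $O(n^{-1/3}(1+t^2+m_1^2))$,
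\begin{align*}
\textstyle\sum_{i<j}z_{ij}^2&\approx a^2nm_2-\tfrac12t^2+2\ii tam_1+a^2m_1^2+\tfrac{2a}pm_1m_2+\tfrac1{2p^2}m_2^2-2a^2m_2,\\
\textstyle\sum_{i<j}z_{ij}^3&\approx a^3m_3+3a^3m_1m_2+3\ii ta^2m_2+\tfrac{3a^2}pm_2^2,\\
\textstyle\sum_{i<j}z_{ij}^4&\approx a^4(m_4+3m_2^2).
\end{align*}
Furthermore
\[
\log\chi(z)=\tfrac{pq}2z^2+\tfrac{pq(q-p)}6z^3+\tfrac{pq(1-6pq)}{24}z^4+O(|z|^5),
\]
and the remainders sum to $O(n^{-0.45})$. The only term of order $n$ is $\frac{pq}2a^2nm_2=\frac{q\beta}2|g|^2+\frac{\ii qt}2m_2$. We absorb its real part into the Gaussian density. The integral over $\mathcal D$ becomes $s^{n/2}\E'[\ee^\Phi;\mathcal D]$, where under $\E'$ the $g_i$ are independent $N(0,s)$, and $\Phi$ collects all remaining terms.

\medskip\noindent\emph{Step 3: Domination.}
We have $(\operatorname{Im}a)^2=\beta_-/p+o(1)$. For small $\eta>0$, Young's inequality applied to the term in $tm_1$ gives
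\[
\re\Phi\le-c_\eta t^2+\big(\tfrac12q|\beta|+\eta\big)m_1^2+C_\eta(1+|m_3|+m_4)\qquad\text{on }\mathcal D .
\]
Here $m_1$ is $N(0,s)$, and $q|\beta|\le1/s-\delta$. With the $g_i$ restricted to $[-n^{0.01},n^{0.01}]$, the variables $m_3$ and $m_4$ have bounded exponential moments of every fixed order, by independence and symmetry. By H\"older's inequality, $\ee^\Phi1_{\mathcal D}$ has $L^r$-norm at most $C\ee^{-ct^2}$ for some $r>1$. Since $\Xi_n\asymp s^{n/2}$, the first claim follows.

\medskip\noindent\emph{Step 4: The limit.}
To prove uniformity it suffices to consider subsequences along which $p$, $\beta$ and $a$ converge. Fix $t$. Then $m_2\to s$ and $m_4\to3s^2$ in probability, and $\mathcal D$ has probability tending to one. The pair $(m_1,m_3')$, with $m_3'=m_3-3sm_1$, converges to independent centred Gaussians with variances $s$ and $6s^3$. With $\omega=qs(1+(q-p)\beta)$,
\begin{align*}
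\Phi={}&-\tfrac{pq}4t^2+\tfrac{\ii\omega t}2+\tfrac{q\beta}2m_1^2+a(\ii pqt+\omega)m_1+\tfrac{pq(q-p)}6a^3m_3'\\
&+\tfrac{qs^2}{4p}\big(1+2(q-p)\beta+(1-6pq)\beta^2\big)-q\beta s+o(1)
\end{align*}
in probability. By Step 3 we may pass to the limit in the expectation. With $\varrho=1-2q\beta$, this gives
\[
s^{-n/2}\phi(t/n)=\frac1{\sqrt{s\varrho}}\exp\Big(b_0+\frac{\beta\omega^2}{2p\varrho}+\frac{\ii\omega t}{2\varrho}-\frac{pqt^2}{4\varrho}\Big)+o(1),
\]
where
\[
b_0=\frac{qs^2}{4p}\big(1+2(q-p)\beta+(1-6pq)\beta^2\big)-q\beta s+\frac{(q-p)^2(q\beta s)^3}{12pq}.
\]
By dominated convergence, the left side of \eqref{inv} is asymptotic to
\[
s^{(n-1)/2}(\pi pq)^{-1/2}\exp\big(b_0-\omega^2/(4pq)\big).
\]
Finally, $q\beta s=s-1$ and $(q-p)^2=1-4pq$ give
\[
b_0-\frac{\omega^2}{4pq}=\frac{1-s^2}2+\frac{(q-p)^2(s-1)^3}{12pq}.\qedhere
\]
\end{proof}

\subsection{Resolvent vectors are not resonant}\label{S42}

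We need an elementary fact. Let $Z$ be normal with variance $1/n$, and let $\frac14\le f'\le3$ on an interval $\mathcal I$. Then, for $t\ne0$ and $\eta\le\frac14$,
\begin{equation}\label{res}
\Pro\big(Z\in\mathcal I,\ \tn{tf(Z)}\le\eta\min(|t|/\sqrt n,1)\big)\le C\eta .
\end{equation}
Indeed, the event confines $Z$ to intervals of length at most $8\eta\min(n^{-1/2},1/|t|)$ that are at least $1/(6|t|)$ apart, and the density of $Z$ is unimodal and at most $\sqrt n$.

Write $V^{[\eps]}$ for the closed $\eps$-neighbourhood of a set $V\subset\R^n$. In the next proposition $K_0$ may be any constant and $\ell$ any number in $[\delta n,2n]$.

\begin{proposition}\label{P42}
Fix $\alpha\in(0,\frac14]$ and $K_2>0$. There are $L_1,c_1>0$ with the following property. Let $y\in[-1,1]^n$ have at least $\alpha n$ entries equal to $1$. Let $v=(I-W/\ell)^{-1}y$, and let $\nu$ be the Gaussian law $N(y,I/n)$. Then, for every $V\subset\R^n$,
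\[
\Pro(\Omega_0,\ v\in V)\le L_1^n\,\nu\big(V^{[\ee^{-c_1n}]}\big)+\ee^{-K_2n}.
\]
\end{proposition}

\begin{proof}
On $\Omega_0$ we have $|v-y|\le r_0$ for a constant $r_0$, and $|v-y-Wy/\ell|\le Cn^{-1/2}$. Fix disjoint sets $J,J'$ of size $d=\lfloor\alpha n/2\rfloor$ on which $y=1$.

\medskip\noindent\emph{Step 1: Small balls.}
Define
\[
\psi(z,\eps)=\eps^{-n}\sup_x\Pro(\Omega_0,\ |Wz-x|\le\eps n).
\]
Covering balls by smaller ones, and using the bound on $\|W\|$, we get
\begin{equation}\label{mono}
\psi(z,\eps)\le3^n\psi(z,\eps')\quad(\eps'\le\eps),\qquad \psi(z,\eps)\le2^n\psi(z',2\eps)\quad(|z-z'|\le\eps).
\end{equation}
If $V$ lies within distance $r_0$ of $y$ and $\eps\le1$, then
\begin{equation}\label{cover}
\Pro(\Omega_0,\ v\in V)\le C^n\,\nu(V^{[\eps]})\,\sup_{z\in V}\psi(z,\eps).
\end{equation}
To see this, take a maximal $\eps$-separated subset of $V$. The open balls of radius $\eps/2$ around its points are disjoint, and each has $\nu$-measure at least $(\eps/C)^n$. If $|v-z|\le\eps$, then $|Wz-\ell(z-y)|=|(W-\ell)(z-v)|\le3\eps n$. Sum over the points and use \eqref{mono}.

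\medskip\noindent\emph{Step 2: Coarse scales.}
Let $\mathcal Z(r,a)$ be the set of $z$ with $|z-y|\le r$ and $\tn{tz_J}\ge a|t|$ for all $1\le|t|\le n^{1/4}$. We claim that, for a small constant $a\in(0,1)$,
\begin{equation}\label{coarse}
\Pro\big(\Omega_0,\ v\notin\mathcal Z(r_0,2a)\big)\le\tfrac12\ee^{-K_2n}.
\end{equation}
Fix $t$ and condition on the entries of $W$ outside $J\times J'$ and its transpose. The variables $t(y+Wy/\ell)_j$, $j\in J$, are then independent shifted and scaled binomials, with standard deviation of order $|t|/\sqrt n\le n^{-1/4}$. By Chebyshev's inequality and the central limit theorem, each is within $Ca|t|/\sqrt n$ of an integer with probability at most $C'a+o(1)$. If $\tn{tv_J}\le3a|t|$, then this happens for at least half of them, which has probability at most $2^d(2C'a)^{d/2}$. A union bound over a $1/n$-net of $t$ proves \eqref{coarse}. Put $\mathcal Z=\mathcal Z(r_0+1,a)$.

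\medskip\noindent\emph{Step 3: Fine scales.}
We show that for every $L\ge1$ there is a $c_1>0$ such that, for $\frac12\ee^{-c_1n}\le\eps\le\ee^{-c_1n}$,
\begin{equation}\label{fine}
\nu\big(z\in\mathcal Z\colon\psi(z,\eps)\ge(L/6)^n\big)\le(C/L)^{2n}.
\end{equation}
It is essential that $C$, here and throughout this step, does not depend on $L$. Put $T=1/(\eps\sqrt n)$. Let $\gamma\in(0,\delta/2]$ be a small constant depending only on $\delta$, fixed in (d) below.

\smallskip(a) \emph{A one-dimensional integral.} By \eqref{res} and a union bound over a $1/n$-net of $t$, there is an $\eta=\eta(L)>0$ such that, outside a subset of $\mathcal Z$ of $\nu$-measure at most $L^{-2n}$,
\[
\tn{tz_J}^2\ge\eta\min(t^2,n),\qquad n^{1/4}\le|t|\le2T.
\]
For $z\in\mathcal Z$, all but $O(1)$ coordinates in $J\cup J'$ lie in $[\frac12,2]$. On an interval of length $\frac1{10}$, let $t_0$ minimise $\tn{tz_J}$. On that interval $\tn{tz_J}\ge\frac12\tn{(t-t_0)z_J}\ge c\sqrt n|t-t_0|$. So the integral of $\exp(-\gamma\tn{tz_J}^2)$ over it is at most $Cn^{-1/2}\exp(-\frac\gamma2\tn{t_0z_J}^2)$. Summing over intervals, with $c_1\le\gamma\eta/4$, gives
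\begin{equation}\label{H}
\int_{-2T}^{2T}\ee^{-\gamma\tn{tz_J}^2}dt\le Cn^{-1/2}.
\end{equation}
Fix $z_J$ and $z_{J'}$ such that \eqref{H} holds, $|z_J|\le2\sqrt n$, and at least half of the coordinates of $z_{J'}$ lie in $[\frac12,2]$. Let $I'=[n]\setminus(J\cup J')$. By Markov's inequality, \eqref{fine} follows once we show that the $\nu$-average over $z_{I'}$ satisfies
\begin{equation}\label{second}
\E_{z_{I'}}\psi(z,\eps)^2\le C^n .
\end{equation}

(b) \emph{Reduction to independent rows.} In (b)--(e), Fourier transforms are taken with $\ee^{2\pi\ii\langle\cdot,\cdot\rangle}$. Let $k(x)=(\sin\pi x/\pi x)^2$, so that $\hat k(t)=(1-|t|)_+$. For a vector $x$ put $k(x)=\prod_jk(x_j)$. Let $h\in\{0,\pm1\}^J$ have independent coordinates, equal to each of $\pm1$ with probability $pq/2$. Its characteristic function satisfies
\[
0\le\varphi(\xi)=\prod_j\big(1-pq(1-\cos2\pi\xi_j)\big)\le\ee^{-4\delta\tn\xi^2},
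\]
and each factor dominates the modulus of the characteristic function of an entry of $W$.

A ball of radius $\eps n=\sqrt n/T$ is covered by $C^n$ cubes of side $1/T$. So $\eps^n\psi(z,\eps)\le C^n\sup_x\E\,k(T(Wz-x))$. Apply Fourier inversion, keep only the factors that come from $J^c\times J$, and invert back. For independent copies $h_i$ of $h$, this gives
\[
\eps^n\psi(z,\eps)\le C^n\,\E\Big[k\Big(T\sum_{i\notin J}z_ih_i\Big)\prod_{i\notin J}k\big(T\langle h_i,z_J\rangle\big)\Big].
\]
Now $\E\,k(T\langle h,z_J\rangle)=T^{-1}\int\hat k(t/T)\varphi(tz_J)dt\asymp\eps$. The upper bound is \eqref{H}, and the lower bound comes from $|t|\le cn^{-1/2}$. Let $\varpi$ be the law of $h$ reweighted by $k(T\langle h,z_J\rangle)$. Then
\begin{equation}\label{tilt}
\psi(z,\eps)\le C^n\eps^{-d}\,\E_\varpi k\Big(T\sum_{i\notin J}z_ih_i\Big),\qquad
0\le\hat\varpi(\xi)\le C\sqrt n\int_{-T}^T\ee^{-4\delta\tn{\xi+tz_J}^2}dt .
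\end{equation}
To square the first bound, use independent rows $\tilde h_i\in\R^{2d}$ with law $\tilde\varpi=\varpi\otimes\varpi$. Put
\[
\Sigma=\frac1n\sum_{i\in I'}\tilde h_i\tilde h_i^T,\qquad F(\xi)=\prod_{i\in J'}\hat{\tilde\varpi}(z_i\xi).
\]
Given the rows, $\sum_{i\in I'}z_i\tilde h_i$ is Gaussian with covariance $\Sigma$. As $\eps T=n^{-1/2}$, Fourier inversion yields
\begin{equation}\label{sq}
\E_{z_{I'}}\psi(z,\eps)^2\le C^nn^d\,\E\int_{[-T,T]^{2d}}\ee^{-2\pi^2\xi^T\Sigma\xi}F(\xi)\,d\xi .
\end{equation}

(c) \emph{Unit cubes.} For $\xi\in\R^d$ let $D(\xi)=\min_{|t|\le T}\tn{\xi+tz_J}$, attained at $t_0$. The triangle inequality gives $\tn{\xi+tz_J}^2\ge\frac12D(\xi)^2+\frac18\tn{(t-t_0)z_J}^2$ for $|t|\le T$. So $\hat\varpi(\xi)\le C\ee^{-2\delta D(\xi)^2}$, by \eqref{H} and \eqref{tilt}. Restricting $t$ to a $1/n$-net, which has at most $C^n$ points, changes $D$ by at most $1$. With $r=\lceil d/2\rceil$ we obtain
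\[
\int_{[0,1]^d}\hat\varpi^{\,r}\le C^n\Big(\int_\R\ee^{-\delta rx^2}dx\Big)^d\le C^nn^{-d/2}.
\]
The function $\hat\varpi$ is periodic and at most $1$. Apply H\"older's inequality to $r$ factors with $z_i\in[\frac12,2]$, in each of the two copies of $\R^d$. It follows that the integral of $F$ over any unit cube is at most $C^nn^{-d}$.

Since $\tr\Sigma\le n$, Jensen's inequality shows that $\ee^{-2\pi^2\xi^T\Sigma\xi}$ is at most $C^n$ times its average over the unit cube centred at $\xi$. So \eqref{sq} is at most
\begin{equation}\label{det}
C^n\,\E\int_{[-2T,2T]^{2d}}\ee^{-2\pi^2\xi^T\Sigma\xi}d\xi\le C^n\,\E\det(\Sigma+T^{-2}I)^{-1/2}.
\end{equation}

(d) \emph{Projections of one row.} Let $\Pi$ be an orthogonal projection of rank $j$ in $\R^{2d}$, let $g$ be standard Gaussian, and let $x\in\R^{2d}$. The function $f(g)=\tn{\Pi g+x}$ is $1$-Lipschitz, and $\E f^2\ge c\sum_i\Pi_{ii}=cj$. Gaussian concentration gives $\E\,\ee^{-4\delta f^2}\le C\ee^{-cj}$. Since $\tn x^2\le2f^2+2|\Pi g|^2$, we also have
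\[
\ee^{-4\delta f^2}\le\ee^{-\gamma\tn x^2}\,\ee^{2\gamma|\Pi g|^2}\,\ee^{-2\delta f^2}.
\]
For small $\gamma$, the Cauchy--Schwarz inequality now gives $\E\,\ee^{-4\delta f^2}\le C\ee^{-c'j}\ee^{-\gamma\tn x^2}$. Take $x=(tz_J,t'z_J)$ and integrate over $t,t'$. By \eqref{tilt} and \eqref{H},
\[
\E\,\ee^{-2\pi^2|\Pi\tilde h|^2}=\E_g\hat{\tilde\varpi}(\Pi g)\le C\ee^{-c'j}.
\]
Hence, for some $c_0\in(0,1)$,
\begin{equation}\label{proj}
\tilde\varpi\big(|\Pi\tilde h|^2\le c_0j\big)\le C\ee^{-c_0j}.
\end{equation}

(e) \emph{The determinant.} Reveal the rows $\tilde h_i$, $i\in I'$, one at a time. When the rows accepted so far span a space of codimension $j\ge1$, accept the next row if its squared distance to that space exceeds $c_0j$. Suppose that the final codimension is $j$. The Gram determinant of the accepted rows is the product of these squared distances, so
\[
\det(\Sigma+T^{-2}I)\ge T^{-2j}\prod_{i=j+1}^{2d}\frac{c_0i}n\ge C^{-n}T^{-2j}.
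\]
If $j\ge1$, then at least $n-4d\ge n/2$ rows were rejected, each at codimension at least $j$. By \eqref{proj} this has probability at most $C^n\ee^{-c_0jn/2}$. So \eqref{det} is at most $C^n\sum_{j\ge0}(T\ee^{-c_0n/2})^j\le2C^n$, provided that $c_1\le c_0/4$. This proves \eqref{second}, and hence \eqref{fine}.

\medskip\noindent\emph{Step 4: Induction on scales.}
Take $L\ge1/a$ and $\eps_j=a2^{-j}$. Let $j_*$ be the first index with $\eps_{j_*}\le\ee^{-c_1n}$, so that $j_*=O(n)$. Trivially $\psi(\cdot,\eps_0)\le L^n$. For $1\le j\le j_*$, let $V_j$ be the set of $z\in\mathcal Z(r_0,2a)$ for which $j$ is the first index with $\psi(z,\eps_j)>L^n$.

On $V_j$ we have $\psi(\cdot,\eps_j)\le(2L)^n$. The neighbourhood $V_j^{[\eps_j]}$ lies in $\mathcal Z$, and on it $\psi(\cdot,\eps_{j_*})\ge(L/6)^n$ by \eqref{mono}. So \eqref{cover} and \eqref{fine} give $\Pro(\Omega_0,\ v\in V_j)\le(C/L)^n$. Choose $L$ so large that these probabilities sum to at most $\frac12\ee^{-K_2n}$. On the rest of $\mathcal Z(r_0,2a)$ we have $\psi(\cdot,\eps_{j_*})\le L^n$. Apply \eqref{cover} to the part of $V$ that lies there, and add \eqref{coarse}.
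\end{proof}

We use the proposition twice. Given $\eta>0$, call a number $x$ \emph{$t$-resonant} if $\tn{tx}\le\eta\min(|t|/\sqrt n,1)$. With $v=R\one$ put
\[
c_{ij}^\pm=v_iv_j\pm\frac{v_i^2+v_j^2}{2\ell}.
\]
Let $B$ and $W_B$ be the minors of $A$ and $W$ on $[n-1]$, and let $R_B=(I-W_B/\ell)^{-1}$, again with $\ell=np$. Put $f_j=e_{2j-1}-e_{2j}\in\R^{n-1}$ for $2j\le n-1$, and $\alpha=\delta/10$.

\begin{lemma}\label{L43}
There are $\eta,c_2>0$ such that the following hold.\\
{\rm(1)} Fix $0<|t|\le n^2$ and a matching of $[n]$ with $\lfloor n/2\rfloor$ pairs. The following event is rare: $\Omega_0$ holds, and $c_{ij}^+$ or $c_{ij}^-$ is $t$-resonant for more than half of these pairs.\\
{\rm(2)} Call $B$ \emph{good} if $\|W_B\|\le K_0\sqrt n$ and at most $\alpha n$ of the numbers $\langle f_j,R_B((1-\vartheta)w+\vartheta\one)\rangle$ are $t$-resonant, for all $1\le|t|\le\ee^{c_2n}$, all $\vartheta\in[0,1]$, and all $w\in\{0,\pm1\}^{n-1}$ with at least $\alpha n/2$ entries equal to $1$. Then $B$ is good outside the union of two rare events.
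\end{lemma}

\begin{proof}
Apply Proposition~\ref{P42} with $K_2=K'+3$. We may decrease $c_1$, so assume $c_1\le0.1$.

(1) Take $y=\one$, and let $V$ be the set of vectors within distance $r_0$ of $\one$ that have the stated property. A vector in $V^{[\ee^{-c_1n}]}$ has at least $n/5$ pairs that are resonant with $2\eta$ in place of $\eta$, and that have both coordinates in $[\frac12,2]$. By \eqref{res}, the $\nu$-measure of these vectors is at most $2^n(C\eta)^{n/5}$. Choose $\eta$ small.

(2) Take $c_2=c_1/4$ and work in dimension $n-1$. Fix $w,\vartheta,t$. By \eqref{res}, the $\nu$-probability of more than $\alpha n$ resonances with parameter $3\eta$ is at most $2^n(C\eta)^{\alpha n}$. So for small $\eta$, the probability that $\|W_B\|\le K_0\sqrt n$ and there are more than $\alpha n$ resonances with parameter $2\eta$ is at most $C\ee^{-K_2n}$. Take a union bound over $w$ and over $\ee^{-c_1n/2}$-nets for $\vartheta$ and $t$. This involves at most $\ee^{2n}$ triples. Passing to a net point changes $t\langle f_j,\cdot\rangle$ by $o(n^{-1/2})$.
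\end{proof}

\subsection{Polynomially small windows}\label{S43}

\begin{proposition}\label{P44}
For $n^{-0.01}\le|\tau|\le n^{1.45}$ we have $|\phi(\tau)|\le Cn^{-10}\,\Xi_n$.
\end{proposition}

\begin{proof}
We resample the edges in a fixed set $H$ of pairs, chosen as follows.
\begin{itemize}
\item[(A)] If $|\tau|\le n^{0.1}$, then $H$ is a union of $r=\lceil n^{0.05}\rceil$ disjoint matchings with $\lfloor n/2\rfloor$ pairs each.
\item[(B)] If $|\tau|>n^{0.1}$, then $H$ is a matching with $\lceil n^{0.01}\max(1,n/\tau^2)\rceil$ pairs.
\end{itemize}
Call a graph in $\Omega_0$ \emph{suitable} if, for at least a quarter of the pairs in $H$, neither of $c_{ij}^\pm$ is $(\tau/2\pi)$-resonant.

The total mass of $\tilde\mu$ is $\phi(0)\le C\Xi_n$. The graphs that are not suitable have mass $O(n^{-10}\Xi_n)$. In case (A) this follows from Lemma~\ref{L43}(1) and the transfer principle. In case (B), extend $H$ to a matching with $\lfloor n/2\rfloor$ pairs and apply the lemma to it. Its pairs are exchangeable under $\tilde\mu$, so the hypergeometric tail bound adds an error of at most $\ee^{-c|H|}\phi(0)$.

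Partition the graphs into classes that agree outside $H$. Consider a class containing a suitable graph $G_0$. This class lies in $\Omega$. Let $v$ and $Y_0$ be the values of $R\one$ and $Y$ at $G_0$, and note that $\max_i|v_i|\le C$. For a graph in the class put $E=A-A(G_0)$. The resolvent identity gives
\[
Y=Y_0+\tfrac12v^TEv+\tfrac1{2\ell}v^TEREv=Y_0+\sum_{ij\in H}c_{ij}E_{ij}+Z_1+Z_2,
\]
where
\[
Z_1=\frac1{2\ell}\sum_i\sum_{j\ne k}E_{ij}E_{ik}v_jv_k,\qquad Z_2=\frac1{2\ell}v^TE(R-I)Ev=O(n^{-3/2}|Ev|^2).
\]
Here $c_{ij}=c_{ij}^-$ if $ij$ is an edge of $G_0$, and $c_{ij}=c_{ij}^+$ otherwise. On the class, $\ee^{\ii\tau Y}\tilde\mu$ is therefore a constant multiple of $\exp(\ii\tau\sum_Hc_{ij}a_{ij}+\Theta)\,\Pro'$. The measure $\Pro'$ is a product Bernoulli measure with parameters bounded away from $0$ and $1$, and
\[
\Theta=(\beta+\ii\tau)(Z_1-\E'Z_1+Z_2)+\tfrac12\log\det R-\tfrac q{4p}.
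\]

In case (B), $Z_1=0$ and $|Ev|^2\le C|H|$, so $|\Theta|\le Cn^{-0.04}$ by \eqref{sec}. In case (A), $Z_2=O(n^{-0.4})$ and $Z_1=O(n^{0.1})$. One edge changes $Z_1$ by $O(r/n)$, so the bounded differences inequality gives $\Pro'(|Z_1-\E'Z_1|>n^{-0.3})\le2\exp(-cn^{0.25})$. In both cases, then, $|\Theta|\le n$ and $|\re\Theta|\le Cn^{0.1}$ always hold, while $|\Theta|\le Cn^{-0.04}$ outside an event of probability at most $2\exp(-cn^{0.25})$. It follows that $\E'\ee^{\re\Theta}\ge\frac12$, and that $\ee^\Theta$ is within $O(n^{-10})$ in $L^1(\Pro')$ of its Taylor polynomial of degree $300$.

Now truncate the power series of $R$ and $\log\det R$ at a large fixed order. We find that $\ee^\Theta$ is within $O(n^{-10})$ in $L^1(\Pro')$ of a polynomial of bounded degree in the $a_{ij}$. This polynomial has $n^{O(1)}$ monomials, with coefficients of size $n^{O(1)}$. By independence, the product of one monomial and $\exp(\ii\tau\sum_Hc_{ij}a_{ij})$ has a mean of modulus at most
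\[
C\exp\Big(-c\sum_{ij\in H}\tn{\tau c_{ij}/2\pi}^2\Big)\le C\exp(-cn^{0.01}).
\]
So the class contributes at most $Cn^{-10}$ times its $\tilde\mu$-mass to $|\phi(\tau)|$. Sum over the classes.
\end{proof}

Apply \eqref{sel} with $T=n^{1.45}$ to the image of $\tilde\mu$ under $Y$. Propositions~\ref{P41} and~\ref{P44} give
\[
\tilde\mu(Y\in\mathcal I)=(2+o(1))\,n^{-1}|\mathcal I|\,\ee^{q/4p}\,\Xi_n
\]
for intervals $\mathcal I\subset[-1,1]$ of length at least $\frac13n^{-1.4}$. By \eqref{sec}, and because $\Omega^c$ is rare,
\begin{align}
\mu(\lambda<\lambda_1\le\lambda+\eps)&=(1+o(1))\,\eps\,\Xi_n,&& n^{-2.4}\le\eps\le n^{-2},\label{poly1}\\
\mu(|\lambda_1-\lambda|\le\eps)&\le C\eps\,\Xi_n,&& n^{-2.4}\le\eps\le n^{-1}.\label{poly2}
\end{align}

\subsection{Exponentially small windows}\label{S44}

Let $\mathcal A_\eps=\{\lambda<\lambda_1\le\lambda+\eps\}$ and $\eps_0=n^{-2.4}$. It remains to compare $\mu(\mathcal A_\eps)/\eps$ with $\mu(\mathcal A_{\eps_0})/\eps_0$ for $\ee^{-cn}\le\eps\le\eps_0$. We do this by moving the edges at vertex $n$.

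\paragraph{Fibres.}
Let $x\in\{0,1\}^{n-1}$ list the edges at vertex $n$, and let $S=\{j\colon x_{2j-1}\ne x_{2j}\}$. The \emph{fibre} of a graph consists of the $2^{|S|}$ graphs obtained by interchanging $x_{2j-1}$ and $x_{2j}$ for some of the $j\in S$. Fibres partition the graphs, and $\mu$ is uniform on each of them. Call vertex $n$ \emph{poor} if $|S|<4\alpha n$. Call a fibre \emph{good} if $B$ is good and $n$ is not poor, and let $\mathcal G$ be the union of the good fibres.

Define poorness of any other vertex in the same way, pairing the remaining vertices in increasing order. Given $\lceil\sqrt n\rceil$ vertices, their edges to the other vertices are independent, and $2pq\ge10\alpha$. So all of them are poor with probability at most $\exp(-cn^{3/2})$. By a union bound, it is rare to have more than $\sqrt n$ poor vertices. Both $\mu$ and $\mathcal A_\eps$ are invariant under relabelling, so Lemma~\ref{L43}(2) and the transfer principle give
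\begin{equation}\label{goodf}
\mu(\mathcal A_\eps\cap\mathcal G)=(1+O(n^{-1/2}))\,\mu(\mathcal A_\eps)+O(\ee^{-Kn}).
\end{equation}

\paragraph{A quadratic form.}
Fix a good fibre $\mathcal F$ that meets $\{|\lambda_1-\lambda|\le1/n\}$. The other good fibres do not meet $\mathcal A_\eps$. Write $\Pro_{\mathcal F}$ for the uniform law on $\mathcal F$. The degree $k_n$ of vertex $n$ is constant on $\mathcal F$, and $k_n\asymp n$.

The matrix $B$ has top eigenvalue $\lambda_1(B)=np+O(\sqrt n)$, with a unit eigenvector $u$ such that $|u-\one/\sqrt{n-1}|=O(n^{-1/2})$. Its other eigenvalues are $O(\sqrt n)$. Hence $\langle u,x\rangle^2=(1+O(n^{-1/2}))k_n^2/n$. By Schur's formula, $\lambda_1$ is the zero on $(\lambda_1(B),\infty)$ of
\[
f(z)=x^T(z-B)^{-1}x-z=\frac{\langle u,x\rangle^2}{z-\lambda_1(B)}-z+O(1).
\]
So $\lambda_1=\lambda_1(B)+k_n^2/(pn^2)+O(n^{-1/2})$. In particular $\lambda-\lambda_1(B)\asymp1$, and $|\lambda_1-\lambda|\le Cn^{-1/2}$ throughout $\mathcal F$. Between $\lambda$ and $\lambda_1$ we have
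\[
-f'(z)=\frac{\langle u,x\rangle^2}{(z-\lambda_1(B))^2}+O(1)=D(1+O(n^{-1/2})),\qquad D=\frac{p^2n^3}{k_n^2}\asymp n .
\]
Therefore, on $\mathcal F$,
\begin{equation}\label{Q}
Q:=x^T(\lambda-B)^{-1}x-\lambda=D(\lambda_1-\lambda)\big(1+O(n^{-1/2})\big).
\end{equation}

\paragraph{Decoupling.}
Under $\Pro_{\mathcal F}$ we have $x=\bar x+\frac12\sum_{j\in S}\sigma_jf_j$, with $\bar x$ fixed and independent uniform signs $\sigma_j$. Split $S$ into halves $S_1,S_2$, with $|S_1|\ge2\alpha n$. Let $w=\frac12\sum_{j\in S_2}(\sigma_j-\sigma_j')f_j$, where $\sigma'$ is an independent copy of $\sigma$. The Cauchy--Schwarz inequality gives
\[
\big|\E_{\mathcal F}\ee^{\ii\tau Q}\big|^2\le\E_w\prod_{j\in S_1}\big|\cos\big(\tau\langle f_j,(\lambda-B)^{-1}w\rangle\big)\big|.
\]
Outside an event of probability $\ee^{-cn}$, both $w$ and $-w$ have at least $\alpha n/2$ entries equal to $1$. Since $\lambda-B=\ell-W_B-p\one\one^T$,
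\[
(\lambda-B)^{-1}w=\ell^{-1}R_B(w+a\one),\qquad a=p\langle\one,(\lambda-B)^{-1}w\rangle=O(n).
\]
Use the goodness of $B$ with $\pm w$, $\vartheta=|a|/(1+|a|)$ and $t=\tau(1+|a|)/(\pi\ell)$. As $|\cos\pi y|\le\exp(-c\tn y^2)$, we get
\[
\big|\E_{\mathcal F}\ee^{\ii\tau Q}\big|\le2\exp\big(-c\min(\tau^2/n^2,n)\big),\qquad n^{1.3}\le|\tau|\le\ee^{c_2n/2}.
\]
Put $T_0=n^{1.3}$ and $T=\ee^{2c_3n}$, with $c_3\in(0,1)$ small. Then
\begin{equation}\label{high}
\int_{T_0\le|\tau|\le T}\big|\E_{\mathcal F}\ee^{\ii\tau Q}\big|\,d\tau\le\exp(-cn^{0.6}).
\end{equation}

\paragraph{Comparison of windows.}
Choose a real even kernel $\mathsf k$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes off $[-2,2]$, and which satisfies $|\mathsf k'(y)|\le C\exp(-|y|^{1/2})$. A cut-off of Gevrey class $\frac32$ provides one. Let $\rho(y)=\E_{\mathcal F}[T_0\mathsf k(T_0(Q-y))]$. By \eqref{sel} and \eqref{high},
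\[
\Pro_{\mathcal F}(0<Q\le h)=\int_0^h\rho(y)\,dy+O\big(h\exp(-cn^{0.6})\big),\qquad h\ge\ee^{-c_3n}.
\]
Suppose also that $h\le Cn^{-1.4}$. To bound $\rho'$ on $[0,h]$, split the expectation at $|Q|=n^{-1.25}$ and at $|Q|=n^{-0.1}$. This gives $\Pro_{\mathcal F}(0<Q\le h)/h=\rho(0)+O(\mathcal E_{\mathcal F})$, where
\[
\mathcal E_{\mathcal F}=n^{1.2}\,\Pro_{\mathcal F}(|Q|\le n^{-1.25})+n^{-8}\,\Pro_{\mathcal F}(|Q|\le n^{-0.1})+\exp(-cn^{0.6}).
\]
By \eqref{Q}, for $\ee^{-c_3n}\le\eps\le\eps_0$,
\begin{equation}\label{flat}
\frac{\Pro_{\mathcal F}(\mathcal A_\eps)}\eps=\big(1+O(n^{-1/2})\big)\frac{\Pro_{\mathcal F}(\mathcal A_{\eps_0})}{\eps_0}+O(n\mathcal E_{\mathcal F}).
\end{equation}

The fibres under consideration lie in $\Omega$ and have $|Y|\le C\sqrt n$. Their total $\mu$-mass is therefore at most $\ee^{C\sqrt n}\phi(0)$. By \eqref{poly2} and \eqref{Q},
\[
\sum_{\mathcal F}\mu(\mathcal F)\,n\mathcal E_{\mathcal F}\le C\Big(n^{2.2}n^{-2.25}+n^{-8}+n\exp\big(C\sqrt n-cn^{0.6}\big)\Big)\Xi_n=o(\Xi_n).
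\]
Multiply \eqref{flat} by $\mu(\mathcal F)$ and sum. With \eqref{goodf} and \eqref{poly1} we obtain $\mu(\mathcal A_\eps)=(1+o(1))\eps\,\Xi_n$, which is \eqref{main}. For $p_0=\frac12$ we have $\beta\kappa=p-q\le p-\delta$ and $2^N\ee^{-N\KL}=\ee^{N\mathcal H(p)}$, so \eqref{count} follows. \qed

\section{Proof of Theorems~\ref{T1}(2) and \ref{T2}: tails and relative entropy}\label{S5}

\paragraph{Tails.}
For a small $\eta>0$ and $|p'-p|\le\eta$, condition \eqref{regime} holds at $p'$ with $\delta/2$ in place of $\delta$, and $\beta(p')$ stays away from zero. As a function of $(n-1)p'$, the logarithm of $\Xi_n\ee^{-N\KL}$ has derivative $-\frac n2\beta(p')+O(1)$. Summing \eqref{main} over windows of length $n^{-2}$ therefore gives the claimed formula for the part of the tail within $\eta(n-1)$ of $\lambda$. By \eqref{mu} and Lemma~\ref{L31}, the rest of the tail has $\mu$-mass at most $C_0^n\ee^{-|\theta|\eta(n-1)}\le\ee^{-cn^2}$. This proves Theorem~\ref{T1}(2). \qed

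\paragraph{The canonical ensemble.}
Take $p_0=\frac12$. Write the right side of \eqref{count} at a point $x=(n-1)p'$ as $(1+o(1))\,\eps f(p')\ee^{\Psi(x)}$, where
\[
\Psi(x)=N\mathcal H(p')+\tfrac{n-1}2\log s(p')
\]
and $f$ is positive, continuous and independent of $n$. For $p'\in[\delta/2,1-\delta/2]$,
\[
\Psi'(x)=-\tfrac n2\beta(p')+O(1),\qquad \Psi''(x)=-\frac1{2p'(1-p')}+O(1/n).
\]
Let $\mathcal C$ be either of the two constraints in Theorem~\ref{T2}, and let $\theta_y=-\Psi'(\lambda)+y$ with $|y|\le1$. Since $|\mathcal C-\lambda_1|\le n^{-2}$, we have $\ee^{\theta_y\mathcal C}=(1+o(1))\ee^{\theta_y\lambda_1}$.

Let $\mathcal B$ be the set of graphs with $\lambda_1/(n-1)\notin[\delta/2,1-\delta/2]$. On $\mathcal B$ we have $\|W\|\ge cn$, so $\Pro(\mathcal B)\le\ee^{-c'n^2}$. Since $\theta_y=\theta+O(1)$, \eqref{mu} and Lemma~\ref{L31} give
\[
\sum_{G\in\mathcal B}\ee^{\theta_y(\lambda_1-\lambda)}\le\ee^{N\mathcal H(p)+Cn}\,\E[\ee^{\theta X};\mathcal B]=o(\ee^{\Psi(\lambda)}).
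\]
For the other graphs, sum \eqref{count} over windows of length $n^{-2}$ and apply Laplace's method. Uniformly in $|y|\le1$,
\begin{equation}\label{Z}
Z(\theta_y)=(1+o(1))\sqrt{4\pi pq}\,f(p)\exp\big(\Psi(\lambda)+\theta_y\lambda+pqy^2\big).
\end{equation}
The parameter $\theta^\star$ minimises the convex function $\vartheta\mapsto\log Z(\vartheta)-\vartheta\lambda$. So \eqref{Z} forces $\theta^\star=\theta_0+o(1)$. It also shows that $\lambda_1-\lambda$ is asymptotically $N(0,2pq)$ under $\Pro_{\rm can}$. Dividing \eqref{count} by \eqref{Z}, we obtain
\begin{equation}\label{can}
\Pro_{\rm can}(\lambda-\eps<\lambda_1\le\lambda)=(1+o(1))\frac\eps{\sqrt{4\pi pq}},\qquad \ee^{-cn}\le\eps\le n^{-2}.
\end{equation}

\paragraph{Relative entropy.}
For the constraint in Theorem~\ref{T2}(1), the event in \eqref{can} is $\Gamma$. So $\Gamma$ is non-empty, and \eqref{Sn} gives the formula for $S_n$. For the exact constraint, $\Gamma$ is contained in this event with $\eps=\ee^{-cn}$. This gives $S_n\ge cn$ after decreasing $c$.

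If $\lambda$ is an integer and $n\lambda$ is even, then $\Gamma$ contains all $\lambda$-regular graphs. By \cite{MW} their number is
\[
(1+o(1))\sqrt2\,\ee^{1/4}(p^pq^q)^N\binom{n-1}\lambda^n=\exp\big(N\mathcal H(p)-\tfrac12n\log n+O(n)\big).
\]
With \eqref{Z} this gives $S_n\le\frac12n\log n+O(n)$. It also shows that \eqref{count} fails for a window of length $(Cn)^{-n/2}$ containing $\lambda$, when $C$ is large.

Finally, $\mathcal C$ has mean $\lambda$ in both ensembles and $|\mathcal C-\lambda_1|\le n^{-2}$. Hence $\Delta_\infty=0$, which completes the proof of Theorem~\ref{T2}. \qed

\end{document}
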